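# A Short Proof of the Risk Bound for Discrimination-Free Pricing with Privatized Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Shi estimate discrimination-free premiums by minimizing an empirical risk that corrects for randomized response in the sensitive attribute. For i.i.d. data, a bounded loss and a known noise rate, their main theorem bounds the minimized empirical risk by the optimal true risk plus a term of order $n^{-1/2}$. We prove this bound from one cancellation and one application of Hoeffding's inequality. It holds for every hypothesis class and sample size, with a smaller error term.

We also show that the corrected risk is a signed average of the uncorrected risk over cyclic shifts of the predictors. When the level sets of the loss class have bounded VC dimension, uniform convergence and an excess-risk bound then follow from the non-private case by the triangle inequality. The companion VC-type bound for an estimated noise rate is false as stated. We give a counterexample and prove the bound with an additional bias term.

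*Keywords: Insurance pricing; Randomized response; Loss correction; Generalization bounds*

## 1 Introduction

A discrimination-free premium averages group-specific predictions of the claim over a fixed distribution of a sensitive attribute. Fitting those predictions ordinarily requires the attribute, which an insurer may be forbidden to collect. Zhang, Liu and Shi (2025), cited below as [ZLS], fit them from a randomized copy of the attribute by minimizing a corrected empirical risk. Their Theorem 4.3 is the statistical guarantee for this method.

This paper gives a short proof of that theorem, based on two observations. First, the theorem bounds the minimum of the empirical risk. That minimum is at most the empirical risk of one fixed predictor, so concentration of a single average suffices.

Second, every group draws its predictor from the same class, so rotating the predictors among the groups maps the hypothesis space to itself. The privacy correction is a signed average of these rotations. It therefore enlarges uniform deviations by at most an explicit factor, on every sample.

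We obtain three results, all for i.i.d. data and bounded losses.

1. Theorem 4.3 of [ZLS], for the empirical minimizer and with the typographical points of Section 3.3 resolved, holds with leading constant $K=1$. Its sample-size condition, complexity term and inverse group probability can all be removed.
2. The uniform bound that their proof aims at, and the resulting bound on the true excess risk, hold under a VC condition on the loss class. This covers binary VC classes with any bounded loss, and real-valued classes of finite pseudo-dimension with bounded quasi-convex losses. For real-valued classes, some condition on the loss is necessary.
3. Their Theorem 4.5, on estimated noise rates, omits a term that does not vanish with the sample size. We prove the corrected statement under the same assumptions.

Section 2 reviews earlier work, Section 3 sets up the problem, Section 4 states the results, and Section 5 concludes. Appendix A discusses the assumptions and Appendix B contains the proofs. The whole proof of the first result is Appendix B.1 together with Step 1 of Appendix B.2.

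## 2 Relation to Existing Literature

### 2.1 Pricing with Privatized Attributes

The discrimination-free premium is due to Lindholm et al. (2022), and randomized response to Warner (1965). Our theorem numbers for [ZLS] refer to the version whose Appendix C states the bounds in terms of VC dimension.

The proof there adapts an argument of Mozannar et al. (2020). It selects a worst group, conditions on the sample configuration, and controls the group counts by Chernoff and union bounds. It then estimates the sensitivity of a matrix-weighted risk, applies McDiarmid's inequality, and appeals to VC theory.

The current arXiv version of [ZLS] is the closest earlier work. It already writes the corrected risk as the sample average (5) below. It bounds the excess risk by the Rademacher complexity of a class of signed, weighted losses. To reach a VC bound by that route, one must still estimate the complexity of the weighted class.

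Our proof of the VC-version statement uses no complexity measure, symmetrization or bounded-difference inequality. Our proof of the uniform statement never analyzes the weighted class. We make no claim about the Rademacher formulations themselves.

### 2.2 Learning Under Noise

Unbiased correction of a loss by inverting the noise matrix is a known device; see Natarajan et al. (2013), van Rooyen and Williamson (2015) and Patrini et al. (2017). Van Rooyen and Williamson also identify the operator norm of the inverse, here $2C_1-1$, as the worst-case growth of the loss.

For symmetric binary label noise, the noisy distribution is a mixture of the clean one and its flipped copy (see van Rooyen et al., 2015). Our shift identity is a relative of this fact. What we add is to let the shifts act on the predictors, which gives a deterministic comparison of two suprema over the same class.

### 2.3 Uniform Convergence

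The non-private VC inequality without a logarithmic factor comes from the packing and chaining argument of Dudley (1978); see also Devroye and Lugosi (2001). The level-set condition we use is the weak VC-major property of Baraud (2016). We reproduce the classical argument in Appendix B.5 for completeness and claim no novelty for it.

## 3 Framework and Problem Setup

### 3.1 Data and Pricing Rule

There are $d=|\mathcal D|\ge2$ groups, labeled by the integers modulo $d$. Let $(X_i,Y_i,D_i,S_i)$, $i\le n$, be i.i.d. copies of $(X,Y,D,S)$. Here $X$ denotes the non-sensitive features after any fixed transformation, $Y$ the outcome, $D$ the unobserved sensitive attribute, and $S$ its privatized version.

Given $(X,Y,D)$, the variable $S$ equals $D$ with probability $\pi\in(1/d,1]$. It takes each other value with probability $\bar\pi=(1-\pi)/(d-1)$.

Let $\mathcal F$ be a class of predictors and $L$ a loss with values in $[0,M]$. The risk of $f=(f_k)_k\in\mathcal F^d$ is
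$$
\mathcal R(f)=\mathbb E\,L(f_D(X),Y),
$$
and $f^*$ denotes a minimizer. The premium associated with $f$ is $\sum_k f_k(X)\,\mathbb P^*(k)$, for a chosen reference distribution $\mathbb P^*$. As usual, we assume that the minimizers we name exist and that all functions and suprema are measurable.

### 3.2 The Corrected Risk

Let $J$ be the all-ones matrix. The transition matrix $T=(\pi-\bar\pi)I+\bar\pi J$ satisfies $TJ=J$, so $T^{-1}=(I-\bar\pi J)/(\pi-\bar\pi)$. Its entries are
$$
T^{-1}_{kk}=C_1:=\frac{\pi+d-2}{d\pi-1}\ge1,
\qquad
T^{-1}_{kj}=\frac{1-C_1}{d-1}\quad(k\ne j). \tag{1}
$$

Let $N_j=\#\{i:S_i=j\}$, $\hat q_j=N_j/n$ and $\hat p=T^{-1}\hat q$. Let $\hat\Pi_{jk}=T_{jk}\hat p_k/\hat q_j$ be the plug-in estimate of $\mathbb P(D=k\mid S=j)$. The corrected empirical risk of [ZLS] is
$$
\hat{\mathcal R}^{LDP}(f)=\sum_{k,j}\hat p_k\,\hat\Pi^{-1}_{kj}\,\frac1{N_j}\sum_{i:S_i=j}L(f_k(X_i),Y_i), \tag{2}
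$$
and $\hat f$ denotes a minimizer over $\mathcal F^d$.

Here $\hat\Pi^{-1}$ is the matrix inverse. The closed form displayed in [ZLS] for its off-diagonal entries is correct for $d=2$ but not in general. All denominators in (2) cancel, and the cancelled form (5) serves as the definition when one of them is zero.

### 3.3 The Bound to Be Proved

Theorem 4.3 of [ZLS] concerns $\delta\in(0,\frac12)$ and $n\ge 8\ln(d/\delta)/\min_k\mathbb P(S=k)$. It asserts that, with probability at least $1-2\delta$,
$$
\hat{\mathcal R}^{LDP}(\hat f)\le\mathcal R(f^*)+K\,\frac{2C_1Md}{\mathbb P(S=k^*)}\sqrt{\frac{VC(\mathcal F)+\ln(2/\delta)}{2n}}. \tag{3}
$$
The index $k^*$ is the group with the largest estimation error, and $K$ may depend on $VC(\mathcal F)$.

In writing (3) we have resolved three points of notation.

- The predictor on the left is the empirical minimizer. For a fixed suboptimal $f$, the inequality would contradict the law of large numbers.
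- The logarithm is $\ln(2/\delta)$. The printed $\ln(\delta/2)$ can make the radicand negative.
- The factor containing $M$ stands outside the root, as rescaling the loss requires.

The last two are what one obtains by solving the tail bound in Step 2 of the original proof.

## 4 Risk Bounds under Privatized Sensitive Attributes

### 4.1 Known Noise Rates

The *uncorrected* empirical and population risks take $S$ at face value:
$$
\hat U(f)=\frac1n\sum_{i=1}^nL(f_{S_i}(X_i),Y_i),\qquad U(f)=\mathbb E\,L(f_S(X),Y).
$$
Define the cyclic shift by $(\sigma^tf)_k=f_{k+t}$. For a function $G$ on $\mathcal F^d$ and a real number $c$, put
$$
A_cG(f)=c\,G(f)+\frac{1-c}{d-1}\sum_{t=1}^{d-1}G(\sigma^tf),
\qquad
\|G\|=\sup_{f\in\mathcal F^d}|G(f)|.
$$

**Lemma 1 (Shift identity).** *We have $\hat{\mathcal R}^{LDP}=A_{C_1}\hat U$ and $\mathcal R=A_{C_1}U$. Consequently, on every sample,*
$$
\|\hat{\mathcal R}^{LDP}-\mathcal R\|\le(2C_1-1)\,\|\hat U-U\|. \tag{4}
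$$

The following condition is needed only for the uniform and excess-risk statements.

**Condition V.** There is an integer $v\ge1$ such that, for each real $u$, the sets $\{(x,y):L(g(x),y)>u\}$, $g\in\mathcal F$, form a class of VC dimension at most $v$.

Write
$$
r_n=\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad s_n=34\sqrt{\frac{dv}{n}}+r_n .
$$

**Theorem 2.** *In the setting of Section 3, let $n\ge1$ and $\delta\in(0,1)$.*

*(a) For any class $\mathcal F$ and each fixed $f\in\mathcal F^d$, we have $|\hat{\mathcal R}^{LDP}(f)-\mathcal R(f)|\le(2C_1-1)Mr_n$ with probability at least $1-\delta$. Also, with probability at least $1-\delta$,*
$$
\hat{\mathcal R}^{LDP}(\hat f)\le\mathcal R(f^*)+(2C_1-1)Mr_n .
$$

*(b) Under Condition V, with probability at least $1-\delta$,*
$$
\|\hat{\mathcal R}^{LDP}-\mathcal R\|\le(2C_1-1)Ms_n
\quad\text{and}\quad
\mathcal R(\hat f)\le\mathcal R(f^*)+2(2C_1-1)Ms_n .
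$$

**Remark 1.** Part (a) implies (3) with $K=1$, whatever the value of $k^*$, because $2C_1-1\le2C_1d/\mathbb P(S=k^*)$ and $VC(\mathcal F)\ge0$.

**Remark 2.** Part (b) gives (3) with the true risk $\mathcal R(\hat f)$ on the left. Indeed, the Cauchy–Schwarz inequality gives
$$
s_n\le49\sqrt d\,\sqrt{\frac{v+\ln(2/\delta)}{2n}}.
$$
Suppose $1\le VC(\mathcal F)<\infty$. By Appendix A.1, we may take $K=98$ for a binary class and any bounded loss. For a real-valued class, with $VC(\mathcal F)$ meaning pseudo-dimension, we may take $K=310$ for any bounded quasi-convex loss. In both cases the factor $d/\mathbb P(S=k^*)$ improves to $\sqrt d$.

### 4.2 Unknown Noise Rates

When $\pi$ is unknown, [ZLS] split the sample into $n_1$ blocks. In block $b$ they fit the conditional probability of one value of $S$ given the features, and take the largest fitted value as $\hat\pi_b$. This is motivated by *anchor points*, which are feature values at which $D$ is certain.

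Substituting $\hat\pi_b$ into (1) gives independent estimates $\hat C_{1,b}$, whose average is $\hat C_1$. They make two assumptions, in which $\|Z\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Z|/t}\le2\}$.

**Assumption A.** $\|\hat C_{1,b}\|_{\psi_1}\le M_g$ for every $b$.

**Assumption B.** $|\mathbb E\hat C_{1,b}-C_1|<\theta$ for every $b$.

Replacing $C_1$ by $\hat C_1$ turns the corrected risk into $\tilde{\mathcal R}=A_{\hat C_1}\hat U$. Let $\tilde f$ minimize it.

**Theorem 3.** *In the setting of Section 3, suppose Assumptions A and B hold, and put $\Lambda=M_g+(C_1+\theta)/\ln2$. Let $\delta\in(0,\frac12)$, $\theta<\tilde\epsilon<\Lambda$ and*
$$
n_1\ge\frac{\Lambda^2\ln(2/\delta)}{c_0(\tilde\epsilon-\theta)^2},
$$
*where $c_0$ is the absolute constant in Bernstein's inequality.*

*(a) For any class $\mathcal F$, with probability at least $1-2\delta$,*
$$
\tilde{\mathcal R}(\tilde f)\le\mathcal R(f^*)+(2C_1-1)Mr_n+M\tilde\epsilon .
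$$

*(b) Under Condition V, with probability at least $1-2\delta$,*
$$
\mathcal R(\tilde f)\le\mathcal R(f^*)+2(2C_1-1)Ms_n+2M\tilde\epsilon .
$$

Theorem 4.5 of [ZLS] instead claims (3) for $\tilde{\mathcal R}(\tilde f)$, with probability $1-3\delta$, with $C_1+\tilde\epsilon$ in place of $C_1$, and with no additive term. Its error tends to zero as $n\to\infty$ with $\tilde\epsilon$ and $n_1$ fixed. The next result refutes that claim.

**Proposition 4.** *For every $\tilde\epsilon\in(0,\frac12]$ there is an example with $d=2$, $M=1$, $VC(\mathcal F)=1$ and anchor points, satisfying Assumptions A and B with $\theta<\tilde\epsilon<\Lambda$, in which, for any fixed $n_1$,*
$$
\tilde{\mathcal R}(\tilde f)-\mathcal R(f^*)\to\tilde\epsilon/4\quad\text{almost surely}.
$$
*There is also such an example with $\tilde\epsilon=1$ in which $\mathcal R(\tilde f)-\mathcal R(f^*)\to1/8$ almost surely.*

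## 5 Conclusion

With a known noise rate and a bounded loss, the bound (3) on the minimized corrected risk follows from Hoeffding's inequality at $f^*$. The shift identity transfers any uniform bound for the uncorrected risk to the corrected one, at the cost of a factor $2C_1-1$. An estimated noise rate perturbs the corrected risk by at most $M|\hat C_1-C_1|$, and Assumptions A and B do not force this perturbation to vanish.

## References

Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics* 10, 1709–1728.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability* 6, 899–929.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58, 13–30.

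Lindholm, M., Richman, R., Tsanakas, A. and Wüthrich, M. V. (2022). Discrimination-free insurance pricing. *ASTIN Bulletin* 52, 55–89.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Mozannar, H., Ohannessian, M. I. and Srebro, N. (2020). Fair learning with private demographic data. *ICML*. arXiv:2002.11651.

Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*, 1196–1204.

Patrini, G., Rozza, A., Menon, A., Nock, R. and Qu, L. (2017). Making deep neural networks robust to label noise: a loss correction approach. *CVPR*. arXiv:1609.03683.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A* 13, 145–147.

van Rooyen, B., Menon, A. K. and Williamson, R. C. (2015). Sparse robust classification via the kernel mean. arXiv:1506.01520.

van Rooyen, B. and Williamson, R. C. (2015). Learning in the presence of corruption. arXiv:1504.00091.

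Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *JASA* 60, 63–69.

[ZLS] Zhang, T., Liu, S. and Shi, P. (2025). Discrimination-free insurance pricing with privatized sensitive attributes. arXiv:2504.11775. See Section 2.1 for the versions used.

## A Deferred Discussion on Assumptions

### A.1 When Condition V Holds

We use Sauer's lemma (Sauer, 1972): a class of VC dimension at most $w$ induces at most $\sum_{i\le w}\binom mi$ patterns on $m$ points. For $0<z\le1$, this sum is at most $z^{-w}(1+z)^m\le z^{-w}e^{mz}$.

*Binary classes.* Suppose $\mathcal F$ is binary with VC dimension $V\ge1$. If the level sets shatter $m$ points $(x_i,y_i)$, the $2^m$ witnessing predictors have distinct vectors $(g(x_i))_{i\le m}$. Then $\mathcal F$ shatters $x_1,\dots,x_m$. So Condition V holds with $v=V$ for every loss.

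*Real-valued classes.* Suppose $\mathcal F$ has pseudo-dimension $V\ge1$, meaning that the sets $\{(x,a):g(x)>a\}$ have VC dimension $V$. Suppose also that $L$ is quasi-convex, meaning that each set $\{a:L(a,y)\le u\}$ is an interval. Squared, absolute and cross-entropy losses have this property, as do their truncations at $M$. Then Condition V holds with $v=10V$.

To see this, suppose $m=10V$ points are shattered at level $u$, and choose $2^m$ witnesses. There are finitely many witnesses, so there are reals $a_i\le b_i$ such that each witness $g$ satisfies
$$
L(g(x_i),y_i)\le u\iff a_i<g(x_i)\le b_i .
$$
By Sauer's lemma with $z=1/10$, each of the vectors $(\mathbf 1\{g(x_i)>a_i\})_i$ and $(\mathbf 1\{g(x_i)>b_i\})_i$ takes at most $(10e)^V$ values. Hence $1024^V\le(100e^2)^V$, which is false.

### A.2 Why a Condition on the Loss Is Needed

Finite pseudo-dimension and a bounded loss do not suffice for Theorem 2(b). Let $Y$ be uniform on $[0,1]$ and independent of $D$. Let $\mathcal F$ consist of the constants $0,1,2,\dots$, a class of pseudo-dimension one. Put $L(0,y)=1/4$, and for $t\ge1$ let $L(t,y)$ be the $t$-th binary digit of $y$.

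Almost surely, every vector in $\{0,1\}^n$ occurs as $(L(t,Y_i))_{i\le n}$ for some $t\ge1$. So we can choose $f_k\ge1$ with $L(f_k,Y_i)=\mathbf 1\{S_i\ne k\}$ for all $i$. By the signs in (1), this choice minimizes every term of (5).

This empirical minimizer has true risk $1/2$ for every $n$, while $\mathcal R(f^*)=1/4$. Thus the uniform-convergence step of the original proof fails at this generality. Theorem 2(a) does not use that step and still applies.

## B Deferred Proofs

### B.1 Proof of Lemma 1

Since $\hat\Pi=\operatorname{diag}(\hat q)^{-1}\,T\operatorname{diag}(\hat p)$, we have $\hat p_k\hat\Pi^{-1}_{kj}=T^{-1}_{kj}N_j/n$. The counts in (2) therefore cancel:
$$
\hat{\mathcal R}^{LDP}(f)=\frac1n\sum_{i=1}^nZ_i(f),
\qquad
Z_i(f)=\sum_kT^{-1}_{kS_i}\,L(f_k(X_i),Y_i). \tag{5}
$$
Substituting $k=S_i+t$ and using (1) gives $\hat{\mathcal R}^{LDP}=A_{C_1}\hat U$. Next,
$$
\mathbb E\big[T^{-1}_{kS}\mid X,Y,D\big]=\sum_jT^{-1}_{kj}T_{jD}=\mathbf 1\{k=D\},
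$$
so $\mathbb EZ_i(f)=\mathcal R(f)$. Taking expectations in the first identity gives $\mathcal R=A_{C_1}U$.

Finally, each $\sigma^tf$ belongs to $\mathcal F^d$, and the absolute values of the coefficients of $A_{C_1}$ sum to $2C_1-1$. The triangle inequality gives (4). ∎

### B.2 Proof of Theorem 2

**Step 1: part (a).** We use Hoeffding's inequality (Hoeffding, 1963). An average of $n$ independent variables, each confined to an interval of length $\rho$, lies within $\rho r_n$ of its mean with probability at least $1-\delta$.

For fixed $f$, the variables $Z_i(f)$ are i.i.d. with mean $\mathcal R(f)$. By (1), they lie in $[-(C_1-1)M,\;C_1M]$, an interval of length $(2C_1-1)M$. This proves the first claim. Applying it to $f^*$ gives, with probability at least $1-\delta$,
$$
\hat{\mathcal R}^{LDP}(\hat f)\le\hat{\mathcal R}^{LDP}(f^*)\le\mathcal R(f^*)+(2C_1-1)Mr_n .
$$
This proves (a), and hence (3).

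**Step 2: part (b).** Fix $u$ and consider the sets $\{(x,y,j):L(f_j(x),y)>u\}$, $f\in\mathcal F^d$. A set they shatter contains at most $v$ points with any given $j$, so their VC dimension is at most $dv$.

The classical VC inequality (Lemma 5 below) gives $\|\hat U-U\|\le Ms_n$ with probability at least $1-\delta$. Now (4) gives the uniform bound. Since $\hat{\mathcal R}^{LDP}(\hat f)\le\hat{\mathcal R}^{LDP}(f^*)$, we also have
$$
\mathcal R(\hat f)-\mathcal R(f^*)\le2\|\hat{\mathcal R}^{LDP}-\mathcal R\|. \qquad ∎
$$

### B.3 Proof of Theorem 3

**Step 1: perturbation.** Since $\hat U$ takes values in $[0,M]$, every sample and every $f$ satisfy
$$
|\tilde{\mathcal R}(f)-\hat{\mathcal R}^{LDP}(f)|
=|\hat C_1-C_1|\,\Big|\hat U(f)-\frac1{d-1}\sum_{t=1}^{d-1}\hat U(\sigma^tf)\Big|
\le M|\hat C_1-C_1| . \tag{6}
$$

**Step 2: concentration of $\hat C_1$.** This step follows [ZLS]. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) states that independent centered variables $W_b$ with $\|W_b\|_{\psi_1}\le\Lambda$ satisfy
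$$
\mathbb P\Big(\Big|\frac1{n_1}\sum_{b=1}^{n_1}W_b\Big|\ge t\Big)\le2e^{-c_0n_1t^2/\Lambda^2}\qquad(0<t\le\Lambda).
$$
Take $W_b=\hat C_{1,b}-\mathbb E\hat C_{1,b}$, whose norm is at most $M_g+|\mathbb E\hat C_{1,b}|/\ln2\le\Lambda$, and take $t=\tilde\epsilon-\theta$. With Assumption B, this gives $|\hat C_1-C_1|\le\tilde\epsilon$ with probability at least $1-\delta$.

**Step 3: conclusion.** On that event, (6) and the minimality of $\tilde f$ give
$$
\tilde{\mathcal R}(\tilde f)\le\hat{\mathcal R}^{LDP}(f^*)+M\tilde\epsilon,
\qquad
\mathcal R(\tilde f)-\mathcal R(f^*)\le2\|\hat{\mathcal R}^{LDP}-\mathcal R\|+2M\tilde\epsilon .
$$
For each claim, apply the corresponding part of Theorem 2 and a union bound. No independence between $\hat C_1$ and the training sample is needed. ∎

### B.4 Proof of Proposition 4

Let $X=Y=D\in\{0,1\}$ with $\mathbb P(D=1)=1/8$, so both feature values are anchor points. Let $\pi=3/4$, so $C_1=3/2$. Let $\mathcal F$ consist of the constants $0$ and $1$, and let $L$ be the zero-one loss. Then $f^*=(f_0^*,f_1^*)=(0,1)$ and $\mathcal R(f^*)=0$.

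For $\tilde\epsilon\in(0,1]$, put $c=(3-\tilde\epsilon)/2$. Let the fitted probability in every block be the constant $c/(2c-1)\in(3/4,1]$, so that $\hat C_{1,b}=c$. Assumptions A and B hold with $M_g=c/\ln2$ and $\theta=3\tilde\epsilon/4$, and $\theta<\tilde\epsilon<\Lambda$.

Direct computation gives the following values.

| $f$ | $(0,1)$ | $(1,0)$ | $(0,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $U(f)$ | $1/4$ | $3/4$ | $1/8$ | $7/8$ |
| $A_cU(f)$ | $\tilde\epsilon/4$ | $1-\tilde\epsilon/4$ | $1/8$ | $7/8$ |

By the strong law of large numbers, $\tilde{\mathcal R}\to A_cU$ almost surely at all four predictors. For $\tilde\epsilon\le1/2$, the minimum of the limit is $\tilde\epsilon/4$. For $\tilde\epsilon=1$, its unique minimizer is $(0,0)$. In that case $\tilde f=(0,0)$ for all large $n$, and its true risk is $1/8$. ∎

### B.5 The Classical VC Inequality

This non-private result is used only for parts (b) of Theorems 2 and 3.

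**Lemma 5.** *Let $\mathcal H$ be a class of $[0,M]$-valued functions. Suppose that, for each $u$, the sets $\{h>u\}$, $h\in\mathcal H$, have VC dimension at most $w$, where $w\ge1$. Let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$. With probability at least $1-\delta$,*
$$
\Delta:=\sup_{h\in\mathcal H}|P_nh-Ph|\le M\big(34\sqrt{w/n}+r_n\big).
$$

*Proof.* **Step 1: packing.** Let $B\subseteq\{0,1\}^n$ be nonempty with VC dimension at most $w$. For $j\ge0$, let $B_j$ be a maximal subset of $B$ whose pairwise Hamming distances exceed $n2^{-j}$. Then $|B_0|=1$, and $B_j=B$ once $2^j>n$.

Fix $j\ge1$, put $\ell=\ln|B_j|$, and draw $m=\lceil2^{j+1}\ell\rceil$ coordinates independently and uniformly. Two given elements of $B_j$ agree on all of them with probability at most $e^{-m2^{-j}}\le e^{-2\ell}$. There are fewer than $e^{2\ell}$ pairs, so some draw distinguishes all elements of $B_j$.

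Sauer's lemma with $z=2^{-j-2}$ now gives $\ell\le w(j+2)\ln2+\ell/2+1/8$. It follows that $\ln(2|B_j|)\le2w(j+2)$.

**Step 2: chaining.** Let $\xi$ be a vector of independent uniform signs. For any $N$ vectors $a$ of Euclidean length at most $\rho$, the standard maximal inequality gives $\mathbb E\max_a|\langle\xi,a\rangle|\le\rho\sqrt{2\ln(2N)}$ (Devroye and Lugosi, 2001).

By maximality, each element of $B_j$ lies within Hamming distance $n2^{1-j}$ of some element of $B_{j-1}$. Choose one such element for each, apply the maximal inequality to the resulting $|B_j|$ differences, and sum over $j$:
$$
\mathbb E\max_{b\in B}|\langle\xi,b\rangle|
\le\sqrt n+\sqrt{8nw}\sum_{j\ge1}2^{-j/2}\sqrt{j+2}
\le17\sqrt{nw}.
$$
The last step holds because, by Cauchy–Schwarz, the series is at most $(1+\sqrt2)\sqrt{4+\sqrt2}<5.62$.

**Step 3: conclusion.** For a class of sets $E$, let $B$ be the set of patterns it induces on the sample. The symmetrization inequality (Devroye and Lugosi, 2001) states that
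$$
\mathbb E\sup_E|P_n(E)-P(E)|\le\frac2n\,\mathbb E\max_{b\in B}|\langle\xi,b\rangle| .
$$
By Step 2, the right side is at most $34\sqrt{w/n}$ for each class of level sets. Since $h=\int_0^M\mathbf 1\{h>u\}\,du$, we obtain $\mathbb E\Delta\le34M\sqrt{w/n}$.

Changing one observation changes $\Delta$ by at most $M/n$. McDiarmid's inequality (McDiarmid, 1989) therefore gives $\mathbb P(\Delta>\mathbb E\Delta+Mt)\le e^{-2nt^2}$ for $t>0$. Taking $t=r_n$ finishes the proof. ∎
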